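# The price of periodicity in preventive maintenance scheduling with time-independent interval costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much is lost, in the long run, by requiring each of $n$ components with a common set-up cost and time-independent interval costs to be replaced at equal intervals. We compare both total costs and *avoidable* costs, the latter being the excess over what the components would cost if set-ups were free.

For arbitrary nonnegative interval costs, the worst-case ratio in both measures is exactly $K+r/(K+1)\sim\sqrt{2n}$, where $n=K(K+1)/2+r$ and $0\le r\le K$. For nondecreasing interval costs the same value is exact for the avoidable cost, while standard indirect grouping with a real-valued base period is within a factor $1.397$ of the optimal total cost. Convexity does not bound the ratio of avoidable costs. For every convex nondecreasing cost function with a unique best stand-alone interval, the ratio is unbounded over systems of arbitrarily many rescaled copies of that function. This covers hard lives, Weibull log-survival costs with shape parameter above one, and classical joint replenishment. The proof uses Kakeya sets over residue rings and gives no growth rate in $n$.

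*Keywords:* Maintenance scheduling; Periodic schedules; Joint replenishment; Worst-case analysis; Sets of multiples; Kakeya sets

## 1. Introduction

A maintenance plan in which every component has a fixed period is easy to communicate and to staff. It cannot, however, move a single replacement in order to share a set-up with another component. This article examines what that freedom is worth.

Gustavsson, Patriksson, Strömberg, Wojciechowski, and Önnheim (2014) introduce the *preventive maintenance scheduling problem with interval costs* (PMSPIC). For time-independent costs they also formulate side-constraints, their (4a), which force equal intervals for each component, and (4b)–(4c), which force equally spaced maintenance occasions. Together these describe *standard indirect grouping* (see Dekker, Wildeman, & van der Duyn Schouten, 1997). In their case studies the constraints raise the cost by a few percent. We study the worst case.

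The measure of comparison matters. Adding a term proportional to the interval length to a component's cost adds the same constant to the cost rate of every schedule. The scheduling problem is unchanged, yet the ratio of total costs can be driven to one. We therefore also consider the *avoidable cost*, obtained by subtracting each component's best stand-alone cost rate. It is invariant under such changes, and consists of the set-up costs and the losses from departing from the components' preferred intervals.

The earlier guarantees known to us concern total cost. For the quadratic interval costs of the *joint replenishment problem* (JRP), power-of-two periods are within about 2% of optimal (Roundy, 1985). For components with hard lives, even under submodular set-up costs, Levi, Magnanti, Muckstadt, Segev, and Zarybnisky (2014) obtain the factor $1/\ln 2\approx1.443$. We prove three results, all for long-run cost rates, time-independent costs, and one common set-up cost.

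(i) The price of equal intervals is determined exactly for every $n$: in total cost for arbitrary nonnegative interval costs, and in avoidable cost for arbitrary or nondecreasing ones (Theorem 1).

(ii) For nondecreasing interval costs and a real-valued base period, standard indirect grouping loses a factor less than $1.397$ in total cost (Theorem 2). For a common set-up cost, this improves the factor $1/\ln2$ and extends it beyond hard lives.

(iii) For convex interval costs, no constant independent of $n$ bounds the loss in avoidable cost (Theorem 3). In particular, Roundy's guarantee has no counterpart for the avoidable cost of the JRP, even if arbitrary real periods are allowed.

The third result has an arithmetic explanation. By a theorem of Rogers (Halberstam & Roth, 1966, pp. 242–244), a union of integer progressions with given differences is sparsest when all of them contain zero. Offsets therefore do not help a periodic schedule in discrete time. The analogous statement can fail in non-cyclic groups (cf. Kucheriaviy, 2026). In $(\mathbb Z/B\mathbb Z)^2$, with $B$ suitably chosen, translated lines of all slopes fit into a *Kakeya set* of arbitrarily small density. We show that rare, small changes of the intervals let the time axis imitate this group.

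Several tools are borrowed. The Kakeya set is the standard quadratic one (see Saraf & Sudan, 2008), combined over several primes as in Dhar and Dvir (2021, Thm. 1.5). Proposition 2 and its use adapt arguments of Erdős (1935) and Davenport and Erdős (1936) to real numbers; Koukoulopoulos, Lamzouri, and Lichtman (2025) use Erdős's idea for reals in a different problem. Randomized rounding of periods appears in Teo and Bertsimas (2001), and tuned distributions of the spacing between orders in Bienkowski et al. (2015).

Section 2 gives the definitions and two properties of periodic schedules. Section 3 treats general and nondecreasing costs, and Section 4 treats convex costs. Section 5 states what remains open.

## 2. The problem definition and periodic schedules

### 2.1. The time-independent PMSPIC

**Definition 1.** An instance consists of a set-up cost $d>0$ and interval cost functions $f_i:(0,\infty)\to[0,\infty]$, $i=1,\dots,n$. A *schedule* with horizon $H>0$ gives, for each component, a partition of $(0,H]$ into finitely many intervals $(s,t]$. Their right endpoints are the component's replacement times. An *occasion* is a time at which some component is replaced. Each occasion costs $d$, and each interval $(s,t]$ of component $i$ costs $f_i(t-s)$. The *cost rate* is the sum of these costs divided by $H$. Its infimum over all horizons and schedules is denoted $\mathrm{OPT}$ and is assumed finite. □

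In the notation of Gustavsson et al., $f_i=c_i^{\rm PM}+M_i$ and $H=T+1$. Our objective exceeds theirs by the constant $d+\sum_i c_i^{\rm PM}$. Discrete time is the special case in which $f_i=\infty$ outside the integers. Let
$$\gamma_i:=\inf_{u>0}\frac{f_i(u)}u,\qquad \Gamma:=\sum_{i=1}^n\gamma_i,\qquad e_i(u):=\frac{f_i(u)}u-\gamma_i\ge0 .$$
The *avoidable cost* of a schedule is its cost rate minus $\Gamma$.

The occasions cut $(0,H]$ into *gaps*. Let $t$ be uniformly distributed on $(0,H]$. Let $u_0$ be the length of the gap containing $t$, and $u_i$ the length of the interval of component $i$ containing $t$. Then $u_0\le u_i$, and
$$\text{cost rate}=\mathbb E\Big[\frac d{u_0}+\sum_{i=1}^n\frac{f_i(u_i)}{u_i}\Big]=\Gamma+\mathbb E\Big[\frac d{u_0}+\sum_{i=1}^n e_i(u_i)\Big].\tag{1}$$

### 2.2. Periodic schedules

Let $\mathbb N=\{1,2,\dots\}$. The density of a set $S\subset[0,\infty)$ is $\lim_{x\to\infty}|S\cap[0,x]|/x$. For a finite set or vector $X$ of positive reals, let $S(X):=\bigcup_{p\in X}p\mathbb N$, and let $D(X)$ be its density. To see that the density exists, split $X$ into *classes* of numbers with rational ratios. The multiples of each class form a periodic set, and these sets are disjoint.

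A *periodic schedule* replaces component $i$ at the times $p_i\mathbb N$. The best long-run cost rate of such schedules is
$$\mathrm{PER}:=\Gamma+\inf_{p\in(0,\infty)^n}\Big\{dD(p)+\sum_{i=1}^n e_i(p_i)\Big\}.\tag{2}$$
Standard indirect grouping also requires equally spaced occasions. Its best cost rate is
$$\mathrm{SIG}:=\inf_{\tau>0,\;k\in\mathbb N^n}\Big\{\frac d\tau+\sum_{i=1}^n\frac{f_i(k_i\tau)}{k_i\tau}\Big\}\ \ge\ \mathrm{PER}.$$

Our lower bounds allow real periods, while the competing non-periodic schedules and the components' preferred intervals lie on a common grid. These bounds therefore hold in both continuous and discrete time.

### 2.3. Properties of the density of occasions

**Proposition 1.** *The function $D$ is lower semicontinuous on $(0,\infty)^n$.*

**Proof.** Let $q_{ij}$ be the reduced denominator of $p_i/p_j$. If the ratio is irrational, let $q_{ij}=\infty$, which divides no integer. Then
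$$D(p)=\sum_{i=1}^n\frac1{p_i}\operatorname{dens}\{k\in\mathbb N: q_{ij}\nmid k\text{ for all }j<i\}.$$
Consider a sequence converging to $p$. Pass to a subsequence that realizes the lower limit of $D$ and along which each $q_{ij}$ is a finite constant or tends to infinity. In the first case the ratio is eventually constant, so the same condition $q_{ij}\nmid k$ occurs at $p$. In the second case the condition removes a set of density at most $1/q_{ij}\to0$. The lower limit is thus at least the value obtained from the conditions of the first kind alone, which is at least $D(p)$. □

**Proposition 2.** *There is an absolute constant $c>0$ such that, for all $x\ge2$ and all sets $X_0\subseteq X\subset(0,\infty)$ with $|X|\le x$,*
$$D(X)-D(X_0)\ \ge\ \frac c{\ln x}\sum_{p\in X\setminus S(X_0)}\frac1p .$$

**Proof.** Fix $p\in X$. For each $p'\in X$ such that $p/p'$ is rational but not an integer, choose a prime dividing its reduced denominator. Let $G_p$ be the set of positive integers divisible by none of the chosen primes. Its density is at least $\prod(1-1/\ell)$, taken over the first $\lfloor x\rfloor$ primes $\ell$. By the estimates of Chebyshev and Mertens, this product is at least $c/\ln x$. By construction,
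$$kp\in p'\mathbb N\iff p\in p'\mathbb N,\qquad k\in G_p,\ p'\in X.\tag{3}$$
If $pG_p$ meets $p'G_{p'}$, then (3) gives $p\in p'\mathbb N$ and $p'\in p\mathbb N$, so $p=p'$. If $p\notin S(X_0)$, then (3) gives $pG_p\subseteq S(X)\setminus S(X_0)$. Adding the densities of these disjoint sets proves the claim. □

## 3. General and nondecreasing interval costs

### 3.1. The exact price of equal intervals

Write $n=K(K+1)/2+r$ with $0\le r\le K$, and define
$$\psi(n):=K+\frac r{K+1}=\frac K2+\frac n{K+1}.$$
This is the sum of the first $n$ terms of $1,\frac12,\frac12,\frac13,\frac13,\frac13,\dots$. For example, $\psi(2)=3/2$, $\psi(3)=2$, and $\psi(10)=4$.

**Theorem 1.** *Every instance with $n$ components satisfies*
$$\mathrm{PER}-\Gamma\le\psi(n)(\mathrm{OPT}-\Gamma)\qquad\text{and}\qquad\mathrm{PER}\le\psi(n)\,\mathrm{OPT}.$$
*For every $n$, the factor is best possible in both inequalities. In the first, it is best possible already for nondecreasing step functions with a maximum interval length.*

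**Proof.** We begin with the upper bound. Consider a schedule with $m$ occasions, and hence $m$ gaps. Let $\mathcal J$ be the set of intervals used by at least one component, and let $N_h$ be the number of members of $\mathcal J$ that consist of $h$ gaps. Then $N_h\le m$. Each component covers each gap once, so $\sum_h hN_h\le nm$. Hence
$$|\mathcal J|=\sum_h\Big(1-\frac h{K+1}\Big)N_h+\frac1{K+1}\sum_h hN_h\le\frac{mK}2+\frac{nm}{K+1}=m\psi(n).$$
Take the random periods $p_i:=u_i$ of Section 2.1. Components whose intervals around $t$ coincide receive the same period, so
$$\mathbb E\,D(p)\le\mathbb E\sum_{I\in\mathcal J:\,t\in I}\frac1{|I|}=\frac{|\mathcal J|}H\le\psi(n)\frac mH=\psi(n)\,\mathbb E\frac1{u_0}.$$
Comparing (1) and (2) gives the first inequality. The second follows, since $\Gamma\ge0$ and $\psi(n)\ge1$.

For the lower bound, let $d=1$, $m=2(K+1)!$, and $b=K+2$, and let $N$ be a large integer. Define occasions by $t_0=0$ and
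$$t_{l+1}-t_l=N+b^{\,l\bmod m}.$$
The components are the pairs $(k,j)$ with $1\le k\le K$ and $0\le j<k$, together with the pairs $(K+1,j)$ with $0\le j<r$. Component $i=(k,j)$ is replaced at the times $t_l$ with $l\equiv j\pmod k$. Let $A_i$ be the finite set of lengths $t_{l+k}-t_l$ for these $l$.

Each such length equals $kN+\sigma(I)$, where $I\subset\{0,\dots,m-1\}$ is a cyclic arc of $k$ indices and $\sigma(I)=\sum_{l\in I}b^l$. Since $k$ is a proper divisor of $m$, the arc determines $(k,j)$. Different components thus use different arcs. If $I\ne I'$ have sizes $k$ and $k'$, then $k'\sigma(I)\ne k\sigma(I')$, by uniqueness of expansions in base $b$. The greatest common divisor of the two lengths divides $k'\sigma(I)-k\sigma(I')$, so it is bounded independently of $N$. Therefore every $p\in\prod_iA_i$ satisfies
$$D(p)\ge\sum_i\frac1{p_i}-\sum_{i<i'}\frac1{\operatorname{lcm}(p_i,p_{i'})}\ge\frac{\psi(n)}N-\frac{C}{N^2},\tag{4}$$
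where $C$ depends only on $n$.

Now set $f_i(u):=\Lambda\min\{a\in A_i:a\ge u\}$, with $f_i(u)=\infty$ for $u>\max A_i$. Then $\gamma_i=\Lambda$, and $e_i$ vanishes on $A_i$. Truncate the schedule above at a horizon $H\to\infty$. The first and last interval of each component have bounded cost, so $\mathrm{OPT}-\Gamma\le1/N$.

By Proposition 1, the bound (4), with $C+1$ in place of $C$, holds on a neighbourhood of the finite set $\prod_iA_i$. Outside this neighbourhood, $\sum_i e_i(p_i)\ge\eta\Lambda$ for some $\eta>0$ independent of $\Lambda$. For large $\Lambda$ we obtain
$$\mathrm{PER}-\Gamma\ge\frac{\psi(n)}N-\frac{C+1}{N^2}.$$
Letting $N\to\infty$ shows that the first inequality is sharp.

Finally, replace $f_i(u)$ by $f_i(u)-\Lambda u\ge0$. This preserves all avoidable costs and makes $\Gamma=0$, so the second inequality is sharp as well. □

### 3.2. The total cost under nondecreasing interval costs

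The last substitution destroys monotonicity. The next result shows that this cannot be avoided.

**Theorem 2.** *If every $f_i$ is nondecreasing on $(0,\infty)$, then*
$$\mathrm{PER}\le\mathrm{SIG}\le\alpha\,\mathrm{OPT},\qquad\alpha:=\frac6{1+3\ln3}<1.397 .$$

**Proof.** Let $\mu$ be the probability measure on $[1/2,1]$ whose tail $g(x):=\mu((x,\infty))$ equals $1$ for $x\le1/2$, equals $0$ for $x\ge1$, and otherwise is
$$g(x)=\max\Big\{\frac1x-1,\ \frac1{2x}-\frac13\Big\}.$$
The first expression is the larger one for $x\le3/4$. Integration gives
$$\int\theta\,d\mu(\theta)=\frac12+\int_{1/2}^1g(x)\,dx=\frac16+\frac{\ln3}2=\frac1\alpha .$$

Given a schedule, draw $t$ as in (1), and independently draw $\theta$ from the law $\alpha\theta\,d\mu(\theta)$. Put $\tau:=\theta u_0$ and $k_i:=\lfloor u_i/\tau\rfloor\ge1$. Conditionally on $t$, we have $\mathbb E[d/\tau]=\alpha d/u_0$. By monotonicity, also
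$$\mathbb E\,\frac{f_i(k_i\tau)}{k_i\tau}\le\alpha\,\Phi\Big(\frac{u_i}{u_0}\Big)\frac{f_i(u_i)}{u_i},\qquad\Phi(v):=v\int\frac{d\mu(\theta)}{\lfloor v/\theta\rfloor}=v\sum_{k\ge1}\frac{g\big(v/(k+1)\big)}{k(k+1)} .$$
By (1), it suffices to show that $\Phi(v)\le1$ for all $v\ge1$.

- For $1\le v\le3/2$, we have $\Phi(v)=v\big[\frac12(\frac2v-1)+\frac12\big]=1$.
- For $3/2\le v<2$, we have $\Phi(v)=v\big[\frac12(\frac1v-\frac13)+\frac16(\frac3v-1)+\frac13\big]=1$.
- For $2\le v<3$, we have $\Phi(v)\le v\big[\frac16g(\frac v3)+\frac1{12}(\frac4v-1)+\frac14\big]=\max\{\frac56,\frac7{12}+\frac v9\}<1$.
- For $v\ge3$, we have $v/\lfloor v/\theta\rfloor\le3\theta/(3-\theta)\le\frac95\theta-\frac3{10}$, the last step by convexity on $[1/2,1]$. Hence $\Phi(v)\le\frac9{5\alpha}-\frac3{10}<1$. □

## 4. Convex interval costs

In the instances of Theorem 1, each component has several isolated best intervals. With convex costs, equalizing a component's intervals never increases that component's own cost, so one might expect periodicity to be cheap. We show that it can still destroy the sharing of occasions.

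Fix an integer $R\ge2$. Let $B$ be a product of $w$ distinct odd primes, where $(2/3)^w\le1/R$. The fraction of residues modulo $B$ that are squares is
$$\prod_{\ell\mid B,\ \ell\text{ prime}}\frac{\ell+1}{2\ell}\le\frac1R.\tag{5}$$
Put $\delta:=1/(6B^2R)$. Let $\varphi$ be Euler's function, and let $\omega(q)$ be the number of distinct prime factors of $q$. Since $2^{\omega(q)}/\varphi(q)\to0$, there is a $q_0\in\mathbb N$ such that
$$2^{\omega(q)}\le\delta\varphi(q),\qquad q>q_0.\tag{6}$$
Define
$$\Delta:=4q_0^2,\qquad P:=6BR\Delta,\qquad Q:=BP,$$
so that $\Delta=\delta Q$. The components' preferred intervals will be taken from the set
$$\mathcal A:=\{jQ+P+s:\ j,s\in\mathbb Z,\ j\ge0,\ \Delta\le s<2\Delta\},$$
which has density $\delta$.

### 4.1. A nearly periodic schedule with few occasions

**Proposition 3.** *There is a set $Z\subset\frac13\mathbb Z$ of density at most $4/R$ with the following property. For every $a\in\mathcal A$ and every sign $\sigma\in\{-1,1\}$, the set $Z$ contains an infinite sequence starting at $0$ whose steps have length $a$ or $a+\sigma/3$. In the long run, steps of the second kind occupy a fraction at most $2/R$ of the time.*

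**Proof.** Write each time $x\ge0$ in $\frac13\mathbb Z$ as $x=kP+y$, with $k\in\mathbb Z$ and $0\le y<P$. Let $x\in Z$ if either

- $y<6B\Delta$, or
- $y$ is an integer and $k^2+4y$ is a square modulo $B$.

The set $Z$ has period $Q$. For each $k$, the first condition admits $18B\Delta=3P/R$ points. Since $B$ is odd and divides $P$, (5) shows that the second admits at most $P/R$ points. Thus $Z$ has density at most $4/R$.

Let $a=jQ+P+s$. Define the *phase* of $x$ as $y-ks$ modulo $B$; it takes one of $3B$ values. Start at $0$. If the current phase is $s^2$, take a step of length $a$. Otherwise take a *correcting* step of length $a+\sigma/3$.

Consider a step of length $a+\theta$, where $\theta\in\{0,\sigma/3\}$. If $y+s+\theta<P$, then $k$ increases by $jB+1$ and $y$ increases by $s+\theta$, so the phase changes by $\theta$. Otherwise we say that the step *wraps*; the new value of $y$ is then less than $2\Delta$. The wrapping steps divide the points of the sequence into *sweeps*, each of bounded length.

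In a sweep, the $h$th point has $y<2h\Delta$. Each sweep therefore contains at least $P/(2\Delta)=3BR$ points, and its first $3B$ points satisfy the first condition for membership in $Z$. After at most $3B-1$ correcting steps the phase equals $s^2$, and it keeps this value for the rest of the sweep. At these points $y$ is an integer, and
$$k^2+4y\equiv k^2+4ks+4s^2=(k+2s)^2\pmod B .$$
So the whole sequence lies in $Z$.

Among the steps starting in one sweep, the correcting ones occupy a fraction of the time of at most
$$\frac{3B(a+1/3)}{3BR(a-1/3)}\le\frac2R .\qquad\square$$

### 4.2. Periodic schedules need many occasions

A periodic schedule may give a component a real period close to its preferred interval, or it may pay for a larger deviation. We record the second choice by an isolated symbol $*$, and define the compact metrizable space
$$\Omega:=\prod_{a\in\mathcal A}\Big(\big[a-\tfrac13,\,a+\tfrac13\big]\cup\{*\}\Big).$$
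For $p\in\Omega$, let $U_a(p):=1$ if $p_a=*$, and $U_a(p):=0$ otherwise. With $a$ always ranging over $\mathcal A$, put
$$X_x(p):=\{p_a:a\le x,\ p_a\ne*\},\qquad D_x(p):=D(X_x(p)),\qquad D_\infty(p):=\sup_xD_x(p),$$
$$\bar U_x(p):=\sum_{a\le x}\frac{U_a(p)}a\Big/\sum_{a\le x}\frac1a .$$
The numbers $p_a$ are distinct, since the intervals in the definition of $\Omega$ are disjoint.

**Proposition 4.** *Every $p\in\Omega$ satisfies $2D_\infty(p)+\liminf_{x\to\infty}\bar U_x(p)\ge3/4$.*

**Proof.** We may assume that $D_\infty:=D_\infty(p)$ is finite. Given $\eta>0$, choose $x_0$ such that $D_{x_0}(p)\ge D_\infty-\eta$, and let $S_0:=S(X_{x_0}(p))$. We treat the periods outside and inside $S_0$ separately.

Proposition 2 and the inequality $p_a\le4a/3$ give, for all large $x$,
$$\sum_{a\le x:\ p_a\ne*,\ p_a\notin S_0}\frac1a\le\frac{4\eta}{3c}\ln x.\tag{7}$$

All the numbers $p_a/Q$ lie, modulo one, in a fixed arc $J$ of length at most $\delta$. We claim that
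$$\operatorname{dens}\{z\in S_0:\ z/Q\in J\ (\mathrm{mod}\ 1)\}\le2\delta D_\infty+\frac\delta4.\tag{8}$$
Consider one class of $X_{x_0}(p)$, and choose $\tau>0$ such that the class lies in $\tau\mathbb N$. Let $W$ be a common multiple of the integers $p_a/\tau$ of this class. The multiples of the class form a set $\tau E$, where $E$ is a union of residue classes modulo $W$. These residue classes are permuted by multiplication by any unit modulo $W$.

If $\tau/Q$ is irrational, apply Weyl's equidistribution theorem to each residue class in $E$. It shows that a fraction at most $\delta$ of the set $\tau E$ is counted in (8).

At most one class has $\tau/Q$ rational. For this class, choose $\tau$ and $W$ such that $Q/\tau$ is an integer dividing $W$. For $z\in\tau E$, the number $z/Q$ modulo one is a reduced fraction $h/q$ with $q\mid W$. Every unit modulo $q$ lifts to a unit modulo $W$. Hence the density $\nu_q$ of the points of $\tau E$ that give the fraction $h/q$ does not depend on $h$. These points lie in one progression of difference $Q$, so $\nu_q\le1/Q$.

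The fractions with $q\le q_0$ therefore contribute at most $q_0^2/Q=\delta/4$ to (8). For $q>q_0$, inclusion–exclusion and (6) show that $J$ contains at most $\delta\varphi(q)+2^{\omega(q)}\le2\delta\varphi(q)$ reduced fractions with denominator $q$. These contribute at most $2\delta\sum_q\varphi(q)\nu_q$, which is $2\delta$ times the density of $\tau E$. Summing over the classes proves (8).

Since $|p_a-a|\le1/3$, the right-hand side of (8) bounds the upper density of $\{a:p_a\in S_0\}$. By partial summation, it also bounds the upper logarithmic density of this set. Adding (7) and letting $\eta\to0$, we obtain
$$\limsup_{x\to\infty}\frac1{\ln x}\sum_{a\le x}\frac{1-U_a(p)}a\le2\delta D_\infty+\frac\delta4 .$$
As $\sum_{a\le x}1/a\sim\delta\ln x$, the proposition follows. □

We next pass to finitely many components, with weights that work against all periodic schedules simultaneously.

**Proposition 5.** *There are an integer $x$ and weights $\pi_a\ge0$, $a\le x$, with sum one, such that*
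$$2D_x(p)+\sum_{a\le x}\pi_aU_a(p)\ge\frac12,\qquad p\in\Omega .$$

**Proof.** For each integer $x\ge\min\mathcal A$, let $C_x$ be the convex hull of the vectors $(2D_x(p)+U_a(p))_{a\le x}$, $p\in\Omega$. Suppose that, for some $x$, the set $C_x$ misses the open convex set of vectors with all coordinates below $1/2$. A separating hyperplane then has a nonnegative normal vector, and normalizing it gives the required weights.

Otherwise, for every $x$ there is a finitely supported probability measure $\mu_x$ on $\Omega$ such that
$$\int(2D_x+U_a)\,d\mu_x<\frac12,\qquad a\le x .$$
By compactness, a subsequence converges weakly to a probability measure $\mu$. Fix $y$ and $a$. The function $2D_y+U_a$ is nonnegative, and it is lower semicontinuous by Proposition 1. Since $D_y\le D_x$ for $x\ge y$, the portmanteau theorem gives $\int(2D_y+U_a)\,d\mu\le1/2$.

Monotone convergence now gives $\int(2D_\infty+U_a)\,d\mu\le1/2$ for every $a$. Averaging over $a\le x$ with weights proportional to $1/a$, and applying Fatou's lemma, we get
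$$\int\Big(2D_\infty+\liminf_{x\to\infty}\bar U_x\Big)\,d\mu\le\frac12 .$$
This contradicts Proposition 4. □

### 4.3. The choice of interval costs

**Theorem 3.** *Let $F:(0,\infty)\to[0,\infty]$ be convex and nondecreasing, with $F(1)<\infty$, and let $v=1$ be the unique minimizer of $F(v)/v$. For every integer $R\ge2$, there is an instance with $d=1$ and finitely many components, with costs $f_a(u)=\lambda_aF(u/a)$ for some $a\in\mathbb N$ and $\lambda_a>0$, such that*
$$0<\mathrm{OPT}-\Gamma\le\frac6R\qquad\text{and}\qquad\mathrm{PER}-\Gamma\ge\frac14 .$$
*In particular, the ratio of avoidable costs is unbounded over such instances.*

**Proof.** Let $\rho(v):=F(v)/v-F(1)$. By convexity, each nonempty sublevel set of $\rho$ is an interval containing $1$. Thus $\rho$ is nonincreasing on $(0,1]$ and nondecreasing on $[1,\infty)$. It is finite on $(0,1]$ and positive except at $1$.

Take $x$ and $\pi$ from Proposition 5, and introduce one component for each $a$ with $\pi_a>0$. Let $\sigma_a\in\{-1,1\}$ minimize $\rho(1+\sigma/(3a))$; the minimum is positive and finite. Since $e_a(u)=(\lambda_a/a)\rho(u/a)$, we can choose $\lambda_a$ such that
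$$e_a(a)=0,\qquad e_a\big(a+\tfrac{\sigma_a}3\big)=\pi_a,\qquad e_a(u)\ge\pi_a\ \text{ for }|u-a|\ge\tfrac13.\tag{9}$$

Replace each component $a$ along the sequence of Proposition 3 with sign $\sigma_a$, and truncate at a horizon $H\to\infty$. The truncated intervals have bounded cost, since $F$ is nondecreasing. By (1) and (9),
$$\mathrm{OPT}-\Gamma\le\frac4R+\frac2R\sum_a\pi_a=\frac6R .$$

Now consider any periodic schedule. Define $p\in\Omega$ by keeping each period that is within $1/3$ of its component's value $a$, and putting $*$ in all other coordinates. By (2), (9), and Proposition 5, the avoidable cost of the schedule is at least
$$D_x(p)+\sum_{a\le x}\pi_aU_a(p)\ge\frac14 .$$
Finally, $\mathrm{OPT}>\Gamma$ follows from $\mathrm{PER}>\Gamma$ and Theorem 1. □

Theorem 3 applies to three standard cost structures.

(i) Taking $F=1$ on $(0,1]$ and $F=\infty$ beyond gives hard lives with fixed replacement costs. This is the time-independent opportunistic replacement problem of Almgren et al. (2012).

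(ii) Taking $F(v)=\beta-1+v^\beta$, for any fixed $\beta>1$, gives a replacement cost plus the Weibull log-survival cost of Gustavsson et al. (2014, Sect. 4.1.1).

(iii) The case $\beta=2$ is the JRP with constant demand rates and linear holding costs.

## 5. Conclusions and future research

With nondecreasing, time-independent interval costs and real-valued periods, periodic planning raises the long-run total cost by less than 40%. It can nevertheless multiply the avoidable cost by any factor below $\psi(n)\sim\sqrt{2n}$, and never by more than $\psi(n)$. The latter loss remains unbounded for convex costs. In our convex instances, the better schedule uses each component's preferred interval almost all of the time, and the saving comes from occasional small corrections.

Two quantitative questions remain open. Proposition 5 rests on compactness and gives no bound on the number of components. For convex costs we therefore know only that the worst ratio of avoidable costs tends to infinity with $n$ and is at most $\psi(n)$; it may well be small for systems of practical size. We also do not claim that the constant in Theorem 2 is best possible.
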